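# Exact Rank Correlation Tests for Time Series and Their Cube-Root Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independence tests based on Kendall's tau or Spearman's rho reject too often when the two series are persistent. Time-shift tests hold their level under stationarity alone but sacrifice power. We determine how much power must be sacrificed. We construct a multiscale shift test, free of tuning parameters, whose randomized p-value is exactly uniform whenever one of the two series is stationary. Ties, heavy tails and long memory are allowed. Against iid local alternatives, its power falls short of the Neyman–Pearson bound by $O(n^{-2/3})$. Conversely, every test that holds its level for all pairs of geometrically mixing stationary series loses at least a constant times $n^{-2/3}$. Protection against unknown serial dependence therefore costs a number of observations of exact order $n^{1/3}$. For weakly dependent series, our test disagrees with the infeasible, perfectly calibrated rank test with probability $O(n^{-1/3})$, which is optimal among exact tests.

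## 1 Introduction

Whether two time series are related is often judged by a correlation coefficient. Rank correlations such as Kendall's $\tau$ and Spearman's $\rho$ suit this purpose, since they need no moments and apply to ordinal data. Their null distribution, however, depends on the serial dependence of both series. Ignoring it produces the nonsense correlations of Yule (1926).

The usual remedy, going back to Bartlett (1935), is to estimate a long-run variance. For rank correlations it was developed by Dehling et al. (2017), by Lun et al. (2023) and, for five coefficients and arbitrary marginal distributions, by Pohle, Wermuth and Weiß (2025). The resulting guarantee is asymptotic. In the time series simulations of Pohle et al., rank tests of nominal level 10% have sizes between 15% and 26% at $n=50$, and up to 15% at $n=800$. They single out such distortions as a central problem for future work. For means and regression coefficients, Lazarus, Lewis and Stock (2021) quantify how long-run variance estimators trade size distortion against power.

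A second line of work compares the observed correlation with its values at other lags. Harris (2020) and Yuan and Shou (2024) prove that such shift tests are valid in finite samples if one series is stationary. Their tests discard observations at both ends and roughly double the p-value. Liang et al. (2025) study time shifts for coincidence detection, and Yao and Zhou (2026) construct a consistent shift test under a spectral condition. To our knowledge, none of this work determines how much power finite-sample validity must cost.

We determine the exact order of this cost.

First, we introduce the *dyadic shift test*. Its p-value is exactly uniform if one series is stationary, whatever the law of the other.

Secondly, we show that against iid local alternatives it loses only $O(n^{-2/3})$ in power relative to the Neyman–Pearson test, and that **no valid test does better**. The lower bound covers all tests, rank-based or not. It holds even if validity is required only when both series are stationary and geometrically $\beta$-mixing. In the terminology of Hodges and Lehmann (1970), the smallest attainable deficiency is of order $n^{1/3}$. For Farlie–Gumbel–Morgenstern alternatives with arbitrary margins, each of the five classical rank correlations attains this order.

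Thirdly, for weakly dependent series we compare our test with the rank test that uses the true null distribution. They disagree with probability $O(n^{-1/3})$, and no exact test improves this rate.

The use of shifts under stationarity follows Harris (2020) and Yuan and Shou (2024). Placing the observed configuration at a uniformly random position among its competitors is the device of Besag and Clifford (1989). Our combination of many coarse and few accurate statistics resembles multilevel Monte Carlo (Giles, 2008). The new elements are a reallocation of ranks across scales that preserves exactness, its sharp analysis, and the lower bound.

Section 2 fixes notation and Section 3 defines the test. Sections 4 and 5 give the results for iid data and for time series, and Section 6 concludes. Appendix A provides local limit estimates, and Appendix B contains the remaining proofs.

## 2 Rank Correlations and Valid Tests

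### 2.1 Empirical Rank Correlations

For a sample $\{X_i,Y_i\}_{i=1}^n$, let
$$\widehat\tau=\frac1{n(n-1)}\sum_{i,j}\operatorname{sgn}(X_i-X_j)\operatorname{sgn}(Y_i-Y_j),\qquad
\widehat\rho=\frac3{n^3}\sum_{i,j,k}\operatorname{sgn}(X_i-X_j)\operatorname{sgn}(Y_i-Y_k).$$
Let $\widehat\nu$ be the fraction of pairs $i<j$ tied in at least one coordinate. Goodman–Kruskal's $\gamma$, Kendall's $\tau_b$ and grade correlation are estimated by
$$\widehat\gamma=\frac{\widehat\tau}{1-\widehat\nu},\qquad
\widehat\tau_b=\frac{\widehat\tau}{\sqrt{\widehat\tau(X,X)\widehat\tau(Y,Y)}},\qquad
\widehat\rho_b=\frac{\widehat\rho}{\sqrt{\widehat\rho(X,X)\widehat\rho(Y,Y)}},$$
with $0/0=0$. A *rank correlation* means any of these five statistics.

The mid-distribution function of $X$ is $G_X(x)=(F_X(x)+F_X(x^-))/2$. We write $a=2G_X-1$ and $b=2G_Y-1$, so that $\mathrm E\,a(X)=\mathrm E\,b(Y)=0$.

### 2.2 Valid and Exact Tests

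Fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. Tests may be randomized.

**Definition 2.1.** A test based on $n$ observations is *valid* if it rejects with probability at most $\alpha$ whenever $\{X_i\}$ and $\{Y_i\}$ are independent, strictly stationary processes with geometrically decaying $\beta$-mixing coefficients. It is *exact* if this probability always equals $\alpha$.

These processes satisfy the mixing assumption of Pohle et al. (2025). We choose a small null class because this strengthens the lower bounds. Our own test is exact on a much larger class.

## 3 The Dyadic Shift Test

Let $T$ be a statistic of a bivariate sample of any length, with large values speaking against independence. Let $n\ge4$, and let $N=2^J$ satisfy $n/4<N\le n/2$. For $j=0,\dots,J$, divide $\{0,\dots,N-1\}$ into consecutive *level-$j$ blocks* of length $L_j=2^{-j}N$.

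Draw $S$ uniformly from $\{0,\dots,N-1\}$ and $U$ uniformly from $(0,1)$, independently of each other and of the data. Move the first series forward by $S$ steps, so that $\widetilde X_{S+i}=X_i$. For a level-$j$ block $B$ and $s\in B$, put
$$I_B=\{\max B+1,\dots,\min B+n\},\qquad T_j(s)=T\big(\{\widetilde X_t,Y_{t-s}\}_{t\in I_B}\big).$$
If $S\in B$, all these values can be computed from the data. They measure dependence at lag $s-S$ using $n-L_j+1$ pairs.

**Definition 3.1 (Dyadic Shift Test).**

1. Give the $N$ shifts the labels $1,\dots,N$ in decreasing order of $T_0(s)$.
2. For $j=1,\dots,J$, keep only the level-$j$ block containing $S$. Reallocate the labels held by its members among them, so that larger values of $T_j(s)$ receive smaller labels.
3. If $\pi$ is the final label of $S$, put $p=(\pi-U)/N$ and reject if $p\le\alpha$.

Ties are broken in favor of the smaller $s$.

The test needs at most $n$ evaluations of $T$. Early rounds use many lags and so locate the critical value accurately. Late rounds use nearly all observations and so evaluate the statistic accurately.

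**Proposition 3.2 (Exactness).** *Let $\{X_i\}$ be strictly stationary and independent of $\{Y_i\}$. Then $p$ is uniform on $(0,1)$ for every $n\ge4$, every $T$ and every law of $\{Y_i\}$. If $T$ is a rank correlation, it suffices instead of stationarity that the law of $\{\operatorname{sgn}(X_{i+h}-X_{j+h})\}_{i,j\ge1}$ does not depend on $h\ge0$.*

The last condition covers random walks and their increasing transformations. For independent random walks, the conventional rank tests reject with probability tending to one (Xie and Zhu, 2026). An exact two-sided p-value is $2\min(p,1-p)$. We analyze the one-sided test.

## 4 Asymptotic Theory: IID Data

To isolate the price of validity, we consider data for which the protection against serial dependence was not needed.

**Assumption 1.** Under $\mathrm P_\vartheta$, the pairs $(X_i,Y_i)$ are iid with density $1+\vartheta g(x,y)$ with respect to $F_X\otimes F_Y$. The function $g$ is bounded, $\mathrm E_0\,g(X,Y)^2=1$, and $\mathrm E_0\,g(x,Y)=\mathrm E_0\,g(X,y)=0$ for all $x,y$.

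The choice $g\propto a(x)b(y)$, with a positive constant, gives the Farlie–Gumbel–Morgenstern (FGM) family with any non-degenerate margins. It includes the bivariate geometric example of Pohle et al. (2025).

Let $\Pi_n(\vartheta)$ be the power of the level-$\alpha$ Neyman–Pearson test of $\mathrm P_0$ against $\mathrm P_\vartheta$ from $n$ observations. Our main result is the following.

**Theorem 4.1 (Price of Validity).** *Let Assumption 1 hold and let $\Theta\subset(0,\infty)$ be compact. There are constants $c,C>0$ such that, for all large $n$ and all $\vartheta$ with $\sqrt n\,\vartheta\in\Theta$:*

*(i) Every valid test has power at most $\Pi_n(\vartheta)-c\,n^{-2/3}$.*

*(ii) The dyadic shift test with $T=\sum_i g(X_i,Y_i)$ has power at least $\Pi_n(\vartheta)-C\,n^{-2/3}$. In the FGM family, the same holds when $T$ is any of the five rank correlations.*

**Corollary 4.2 (Deficiency).** *Let Assumption 1 hold with $\vartheta=\theta/\sqrt n$ for a fixed $\theta>0$. Let $d_n$ be the smallest $k\ge0$ such that some valid test on $n+k$ observations has power at least $\Pi_n(\vartheta)$. Then, for all large $n$,*
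$$c\,n^{1/3}\le d_n\le C\,n^{1/3}.$$
*The tests in Theorem 4.1(ii) achieve the upper bound.*

The use of ranks is not the source of this loss. In the FGM family, a rank test calibrated only at $\mathrm P_0$ loses $o(n^{-2/3})$; see Appendix B.5.

The exponent has a heuristic explanation. Comparing $L$ shifts on a common segment leaves out about $L$ observations, which perturbs the standardized statistic by about $\sqrt{L/n}$. Neighboring values among $L$ shifted statistics are about $1/L$ apart. These scales meet at $L=n^{1/3}$, where both equal $n^{-1/3}$. Decisions are therefore affected when the statistic is within $n^{-1/3}$ of its critical value. This has probability of order $n^{-1/3}$, and the likelihood ratio is then within order $n^{-1/3}$ of its own critical value. The product is $n^{-2/3}$.

## 5 Asymptotic Theory: Time Series

Proposition 3.2 needs no weak dependence. We use the following condition only to study efficiency.

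**Assumption 2.** The process $\{X_i\}$ is strictly stationary with a non-degenerate marginal distribution. For each $m\ge1$, it can be coupled with a strictly stationary $m$-dependent process $\{X_i^{(m)}\}$ having the same marginal distribution, such that
$$\sup_i\mathrm E\big|G_X(X_i)-G_X(X_i^{(m)})\big|\le Ce^{-cm}.$$
The same holds for $\{Y_i\}$.

Examples include Poisson INAR(1) processes, and causal ARMA processes with a bounded marginal density and iid innovations having a finite moment of some positive order. In both cases, one replaces the contribution of innovations more than $m$ steps back by a fresh independent copy.

Let $\varphi^\circ$ be the *oracle test*. It rejects for large values of the full-sample rank correlation and has size exactly $\alpha$ under the true null law, with randomization at the critical value.

**Theorem 5.1 (Agreement with the Oracle).** *Let $\{X_i\}$ and $\{Y_i\}$ be independent and satisfy Assumption 2, and let $T$ be a rank correlation. There are $c,C>0$ such that, for all large $n$:*

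*(i) The dyadic shift test disagrees with $\varphi^\circ$ with probability at most $Cn^{-1/3}$.*

*(ii) If both processes are iid, every exact test disagrees with $\varphi^\circ$ with probability at least $cn^{-1/3}$.*

By (i), the difference in power between the two tests tends to zero along every contiguous sequence of alternatives. Part (i) also limits the role of randomization: under the null, two independent runs on the same data disagree with probability $O(n^{-1/3})$.

## 6 Conclusion

The size distortions of rank correlation tests under serial dependence can be removed completely, without choosing a bandwidth or estimating a variance. The necessary and sufficient price is of order $n^{1/3}$ observations.

The sharp power bounds concern iid local alternatives. For serially dependent data, we have proved the rate of agreement with the oracle and first-order equivalence in power. We have not identified the constant in Theorem 4.1 or examined small-sample power numerically. Our results also concern the hypothesis of independence, and do not yield confidence intervals for a nonzero rank correlation.

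## Appendix A. Local Limit Estimates under Sparse Dependence

Throughout the appendices, $n$ is large and $c,C>0$ are constants that do not depend on $n$ and may change from line to line. Put
$$m=\lceil\log^2n\rceil,\qquad r=n^{-0.45}.$$
A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. An event is negligible if its probability is.

A *dependency graph* for a family of random variables is a graph on the index set such that disjoint subfamilies with no edge between them are independent. We use the following bound of Féray, Méliot and Nikeghbali (2016, Chapter 9). If $\Sigma$ is a sum of $\ell$ variables bounded by $A$, with a dependency graph of maximal degree less than $D$, then its cumulants satisfy
$$|\operatorname{cum}_q(\Sigma)|\le 2^{q-1}q^{q-2}\,\ell\,D^{q-1}A^q.\tag{A.1}$$

In particular, let $\Sigma$ be a centered sum of at most $L$ uniformly bounded $m$-dependent variables, with variance at most $CL$. For $q\ge3$, its $q$th cumulant is at most $C_qLm^{q-1}\le C_q(\sqrt L+m^2)^q$ in absolute value. Hence, for each fixed $q$,
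$$\|\Sigma\|_q\le C_q(\sqrt L+m^2).\tag{A.2}$$

Let $\Psi$ be the distribution function of a Schwartz probability density whose Fourier transform vanishes outside $[-1,1]$. Put $\psi(v)=\Psi(n^{0.49}v)$. Then $\psi(-r)$ and $1-\psi(r)$ are negligible.

**Lemma A.1.** *Let $(V,V')$ be a sum of at most $Cn$ random vectors of norm at most $Cn^{-1/2}$, with a dependency graph of degree at most $Cm$.*

*(i) If $\operatorname{Var}V\in[c,C]$, the distribution function of $V$ is uniformly within $r$ of the normal one with the same mean and variance.*

*(ii) If the covariance matrix has eigenvalues in $[c,C]$, then for all intervals $I,I'$,*
$$\mathrm P(V\in I,\,V'\in I')\le C(|I|+r)(|I'|+r).$$

*(iii) If, in addition, $V,V'$ are centered and $\mathrm E\,VV'=\mathrm E\,V^2V'=\mathrm E\,VV'^2=0$, then uniformly over bounded $x,x'$,*
$$|\operatorname{Cov}(\psi(V-x),\psi(V'-x'))|\le n^{-0.9}.$$

*Proof.* Let $\chi$ be the joint characteristic function, and let $\mathbf t=(t,t')\in[-R,R]^2$ with $R=n^{0.49}$. By (A.1),
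$$|\operatorname{cum}_q(tV+t'V')|/q!\le C(n/m)\big(Cm|\mathbf t|/\sqrt n\big)^q.$$
The cumulant series thus converges geometrically, and by analyticity its exponential is $\chi$. Its terms of order at least three sum to $O(m^2|\mathbf t|^3/\sqrt n)$, and those of order at least four to $O(m^3|\mathbf t|^4/n)$. Both bounds are $o(|\mathbf t|^2)$ uniformly.

For (i), $\chi(t,0)$ therefore differs from the normal characteristic function by at most $Cm^2n^{-1/2}|t|^3e^{-ct^2}$. Esseen's smoothing inequality gives the bound $Cm^2n^{-1/2}+C/R\le r$.

For (ii), we have $|\chi(\mathbf t)|\le e^{-c|\mathbf t|^2}$. By the concentration inequality of Esseen (1968), each square of side $1/R$ has probability at most $CR^{-2}\int_{[-R,R]^2}|\chi|\le CR^{-2}$. Cover $I\times I'$ by such squares.

For (iii), the mixed cumulants of orders two and three vanish, so
$$|\chi(t,t')-\chi(t,0)\chi(0,t')|\le Cm^3n^{-1}|\mathbf t|^4e^{-c|\mathbf t|^2}.$$
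The same series gives $\mathrm Ee^{tV}\le e^{Ct^2}$ for $|t|\le R$. Hence $\mathrm E\psi(V-\log n)$ is negligible, and likewise for $V'$. We may thus replace $\psi(\cdot-x)$ by $\psi(\cdot-x)-\psi(\cdot-\log n)$, and similarly for $x'$. The Fourier transforms of these functions vanish outside $[-R,R]$ and are bounded by $2\log n$. Fourier inversion bounds the covariance by $Cm^3n^{-1}\log^2n$. ∎

## Appendix B. Proofs and Additional Lemmas

### B.1 Exactness

*Proof of Proposition 3.2.* For each $s$, the segment $(X_{s+1},\dots,X_{s+n})$ has the law of $(X_1,\dots,X_n)$ and is independent of $\{Y_i\}$. The joint law of $S$ and the data is therefore unchanged if we observe $(X_{S+1},\dots,X_{S+n})$ as the first series. In this representation $\widetilde X_t=X_t$, so $T_j(s)$ is defined for all blocks and does not involve $S$.

Carry out the reallocation in every block of every level, and let $\pi_j(s)$ be the label of $s$ after round $j$. Each $\pi_j$ is a bijection onto $\{1,\dots,N\}$ and is independent of $(S,U)$. The final label in Definition 3.1 is $\pi_J(S)$, which is uniform on $\{1,\dots,N\}$. Thus $p$ is uniform on $(0,1)$.

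A rank correlation depends on the first series only through the signs of its differences. The same argument then applies to the array of signs. ∎

We retain this representation in Sections B.2 and B.3.

### B.2 Linearization

We treat two settings together:

- **(a)** The law is $\mathrm P_0$ from Assumption 1, $T=\sum g$, and $\xi_{t,u}=g(X_t,Y_u)$.
- **(b)** The processes are as in Theorem 5.1, $T$ is a rank correlation, and $\xi_{t,u}=a(X_t^{(m)})\,b(Y_u^{(m)})$. The two couplings are independent, and an iid process serves as its own approximation.

For $s$ in a level-$j$ block $B$, put
$$V_j(s)=v_j^{-1}\sum_{t\in I_B}\xi_{t,t-s},$$
where $v_j^2$ is the variance of the sum. By stationarity, it does not depend on $s$ or $B$.

**Lemma B.1.** *In both settings:*

*(i) $|\mathrm E\,\xi_{0,0}\xi_{h,h'}|\le Ce^{-c(|h|+|h'|)}$, and $v_j^2=(n-L_j+1)\sigma_n^2+O(1)$ with $\sigma_n^2\in[c,C]$.*

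*(ii) There are numbers $\kappa_j>0$ such that $W_j(s)=\kappa_jT_j(s)$ satisfies $\max_{j,s}|W_j(s)-V_j(s)|\le r$ outside a negligible event.*

*Proof.* Setting (a) is immediate, so consider (b).

(i) Assumption 2, applied with $|h|-1$ in place of $m$, shows that the autocovariances of $a(X_t)$ decay geometrically in the lag $h$. Those of $a(X_t^{(m)})$ differ from them by $O(e^{-cm})$ and vanish for $|h|>m$. The same holds for the second series. This proves the first bound, and the expansion with $\sigma_n^2=\sum_h\mathrm E\,\xi_{0,0}\xi_{h,h}$.

Moreover, $\sigma_n^2\to2\pi\int_{-\pi}^{\pi} f_af_b$, where $f_a,f_b$ are the spectral densities of $a(X_t),b(Y_t)$. These are nonnegative, analytic and not identically zero, so the limit is positive.

(ii) Put $\epsilon=e^{-cm/2}$, with $c$ from Assumption 2. By Markov's inequality, outside a negligible event, $|G_X(X_i)-G_X(X_i^{(m)})|\le\epsilon$ for all $1\le i\le2n$. Suppose then that
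$$\operatorname{sgn}(X_i-X_k)\ne\operatorname{sgn}(X_i^{(m)}-X_k^{(m)}).$$
The closed intervals spanned by $\{X_i,X_i^{(m)}\}$ and $\{X_k,X_k^{(m)}\}$ must intersect, and their union is an interval $[x,x']$ with $x<x'$. Its $F_X$-mass is at most $2(G_X(x')-G_X(x))\le4\epsilon$. So the closed interval between $X_i^{(m)}$ and $X_k^{(m)}$ has mass at most $4\epsilon$. For $|i-k|>m$ these two variables are independent, and this has probability at most $8\epsilon$.

Outside a negligible event, all signs with $|i-k|>m$ therefore agree, in both series. Passing to the $m$-dependent processes then changes each average in Section 2.1 by $O(m/n)$.

Up to $O(1/n)$, each of these averages is a V-statistic with a bounded kernel. It is computed from an $m$-dependent sample of length $\ell\in[n/2,n]$ with marginal law $F_X\otimes F_Y$. Consider its Hoeffding component of order $q\ge1$, and expand the $2k$th moment. A term vanishes if one of its $2kq$ time indices is more than $m$ away from all others. At most $C_k(nm)^{kq}$ terms remain, so the moment is at most $C_k(m/n)^{kq}$. As $k$ is arbitrary, the component is $O(n^{-q/2+0.005})$ outside a negligible event.

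Under the product law, the constant components of $\widehat\tau$ and $\widehat\rho$ vanish. Their linear components are $2\ell^{-1}\sum\xi$ and $3\ell^{-1}\sum\xi$, because $\mathrm E\operatorname{sgn}(x-X)=a(x)$; see Hoeffding (1948) and Pohle et al. (2025). The denominators of the other three coefficients equal positive constants plus $O(n^{-0.495})$. Hence, for a constant $c_T>0$,
$$T_j(s)=c_T\,\ell^{-1}v_jV_j(s)+O(n^{-0.99}).$$
Take $\kappa_j=\ell/(c_Tv_j)=O(\sqrt n)$ and a union bound over $j,s$. ∎

Lemma A.1 applies to any pair $V_j(s),V_{j'}(s')$. A dependency graph joins two summands if their first indices, or their second indices, are within $m$. We record two facts.

- **(F1)** By Lemma B.1(i), there is a constant $h_0$ such that $|\operatorname{Cov}(V_j(s),V_j(s'))|\le1/2$ for $|s-s'|>h_0$.
- **(F2)** For $|s-s'|>4m$, the mixed moments in Lemma A.1(iii) vanish.

To see (F2), note that a product of $\xi$'s has mean zero if one first index is more than $m$ away from the other first indices. The same holds for second indices. If a product of two or three factors has nonzero mean, its first indices are thus within $2m$ of each other, and so are its second indices. For a mixed product this forces $|s-s'|\le4m$.

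### B.3 Upper Bounds

Let $k_\alpha=\lfloor\alpha N+U\rfloor$ and $A_j=\{s:\pi_j(s)\le k_\alpha\}$. The dyadic shift test is $\varphi=\mathbf 1\{S\in A_J\}$. Write $W=W_J(S)$ and $V=V_J(S)$ for the full-sample statistics.

Put $\bar u=n^{-0.01}$. For $0\le u\le\bar u$, define
$$e_0(u)=\frac1N\,\mathrm E\Big(\sum_s\mathbf 1\{W_0(s)>z+u\}-k_\alpha\Big)_+,$$
$$e_j(u)=\sup_{B,\ |x-z|\le1}\ \frac1{L_j}\,\mathrm E\Big(\sum_{s\in B}\big[\mathbf 1\{W_j(s)>x+u\}-\mathbf 1\{W_{j-1}(s)>x\}\big]\Big)_+,\qquad j\ge1,$$
where $B$ ranges over level-$j$ blocks. These functions are nonincreasing.

**Lemma B.2.** *For positive weights $\omega_0,\dots,\omega_J$ summing to one, and $0\le u\le\bar u$,*
$$\mathrm P(\varphi=0,\ W>z+u)\le\sum_{j=0}^Je_j(\omega_ju).$$

*Proof.* Put $x_j=z+(\omega_0+\dots+\omega_j)u$, and let $M_j(B)$ count the $s\in B\setminus A_j$ with $W_j(s)>x_j$. In a level-$j$ block $B$, the set $A_j$ consists of the shifts with the largest values of $W_j$. Therefore
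$$M_j(B)=\big(\#\{s\in B:W_j(s)>x_j\}-|A_j\cap B|\big)_+.$$
For $j\ge1$, reallocation preserves the labels in $B$, so
$$|A_j\cap B|=|A_{j-1}\cap B|\ge\#\{s\in B:W_{j-1}(s)>x_{j-1}\}-M_{j-1}(B).$$
Hence $\mathrm EM_j(B)\le\mathrm EM_{j-1}(B)+L_je_j(\omega_ju)$. Sum over blocks and iterate, starting from $Ne_0(\omega_0u)$ at level zero. Since $S$ is uniform and independent of the labels and statistics, the probability in question is $\mathrm EM_J(\{0,\dots,N-1\})/N$. ∎

**Lemma B.3.** *Write $L=L_j$, $\eta=\sqrt{L/n}+r$ and $w=\eta/L+n^{-0.9}$. For $0\le u\le\bar u$ and each fixed $q\ge1$,*
$$e_j(u)\le C_q\,\eta\min\{1,(\eta/u)^q\}\qquad\text{if }j\ge1,\tag{B.1}$$
$$e_j(u)\le C\Big(\frac{w}{u+\sqrt w}+\frac1L\Big)\qquad\text{if }L\ge n^{1/3}.\tag{B.2}$$

*Proof.* Let $j\ge1$. The sum $v_jV_j(s)$ extends $v_{j-1}V_{j-1}(s)$ by $L$ terms at one end. Let $\Sigma_s$ be the sum of those new terms that are more than $m$ steps from the old segment. It is independent of $V_{j-1}(s)$. Put $H_s=C(\eta+|\Sigma_s|/\sqrt n)$ with $C$ large. By (A.2), $\|H_s\|_q\le C_q\eta$. Since $v_j/v_{j-1}=1+O(L/n)$, for $|y-z|\le2$ we have
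$$V_j(s)>y\ \Rightarrow\ V_{j-1}(s)>y-H_s,\qquad V_j(s)\le y\ \Rightarrow\ V_{j-1}(s)\le y+H_s.\tag{B.3}$$

Outside a negligible event, the summand in $e_j(u)$ is thus positive only if
$$x+u-r-H_s<V_{j-1}(s)\le x+r.$$
This interval has length at most $3H_s$ and is empty unless $3H_s>u$. By independence and Lemma A.1(i), its probability is at most $C\,\mathrm E[H_s\mathbf 1\{3H_s>u\}]$. This proves (B.1).

For (B.2), note that up to negligible errors the same summand is at most
$$f_s=\psi(V_j(s)-x-u+2r)-\psi(V_{j-1}(s)-x-2r).$$
Lemma A.1(i) gives $\mathrm Ef_s=\Phi(x)-\Phi(x+u)+O(r)$. By (B.3), $|f_s|$ is negligible unless $|V_{j-1}(s)-x|\le u+H_s+3r$. Also, $H_s\le n^{0.01}\eta$ outside a negligible event. The three parts of Lemma A.1, together with (F1) and (F2), give respectively
$$|\operatorname{Cov}(f_s,f_{s'})|\le\begin{cases}C(u+\eta),&|s-s'|\le h_0,\\ C(u+n^{0.01}\eta)^2,&h_0<|s-s'|\le4m,\\ 4n^{-0.9},&|s-s'|>4m.\end{cases}$$
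Let $\bar f=L^{-1}\sum_{s\in B}f_s$. We have $mu\le1$, and $\eta^2/L\le4/n$ for $L\ge n^{1/3}$. Since also $r\le\sqrt w$, we obtain
$$\operatorname{Var}\bar f\le C(w+u/L),\qquad \mathrm E\bar f\le-cu+C\sqrt w.$$
At $u=0$ this gives $e_j(0)\le C\sqrt w$. By monotonicity, (B.2) follows for $u\le C'\sqrt w$, with any fixed $C'$. For $u>C'\sqrt w$ and $C'$ large, we have $\mathrm E\bar f\le-cu/2$. Then (B.2) follows from
$$\mathrm E\bar f_+\le\operatorname{Var}\bar f\,/\,(4|\mathrm E\bar f|).$$

For $j=0$, use $f_s=\psi(V_0(s)-z-u+2r)-\alpha$. Here $\operatorname{Var}\bar f\le Cm/N+n^{-0.9}\le Cw$ by (F2), and $k_\alpha\ge\alpha N-1$. The same argument applies. ∎

**Lemma B.4.** *Let $\mathcal D$ be the event $\varphi\ne\mathbf 1\{W>z\}$. Then*
$$\mathrm P(\mathcal D)\le Cn^{-1/3},\qquad\int_0^{\bar u}\mathrm P(\mathcal D,\,|W-z|>u)\,du\le Cn^{-2/3},\qquad\mathrm P(\mathcal D,\,|W-z|>\bar u)\le Cn^{-0.8}.$$

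*Proof.* It suffices to treat $\{\varphi=0,W>z\}$. Indeed, $\mathrm P(W=z)=O(r)$. The other side follows on replacing $W_j$, $\xi$, $A_j$ and $\alpha$ by $-W_j$, $-\xi$, the complement of $A_j$ and $1-\alpha$.

Put $\mu_j=L_j/n^{1/3}$ and
$$b_j=\begin{cases}\mu_j^{1/2}+n^{-0.1},&\mu_j<1,\\ \mu_j^{-1/8},&\mu_j\ge1.\end{cases}$$
The $\mu_j$ form a geometric sequence and $J=O(\log n)$, so $\sum_jb_j\le C$. We claim that
$$e_j(0)\le Cn^{-1/3}b_j,\qquad\int_0^{\bar u}e_j(u)\,du\le Cn^{-2/3}b_j^2.\tag{B.4}$$

If $\mu_j<1$, then $\eta\le n^{-1/3}b_j$, and both bounds follow from (B.1) with $q=2$.

If $\mu=\mu_j\ge1$, then $\eta\asymp n^{-1/3}\mu^{1/2}$ and $\eta/L\asymp n^{-2/3}\mu^{-1/2}$. As $\mu\le n^{2/3}$, we have $w\le Cn^{-2/3}\mu^{-1/3}$. So (B.2) gives the first bound. For the second, split the integral at $u_0=\eta\mu^{1/4}$, and note that $u_0/\sqrt w\le C\mu$. By (B.2), the part below $u_0$ is at most
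$$C\big(w\log(1+C\mu)+u_0/L\big)\le Cn^{-2/3}\mu^{-1/4}.$$
By (B.1) with $q=6$, the part above $u_0$ is at most $C\eta^2\mu^{-5/4}\le Cn^{-2/3}\mu^{-1/4}$. For $j=0$ this part is empty, since $u_0>\bar u$. This proves (B.4).

Now apply Lemma B.2 with $\omega_j=b_j/\sum_ib_i$. The first assertion follows by taking $u=0$. The second follows from
$$\sum_j\int_0^{\bar u}e_j(\omega_ju)\,du\le Cn^{-2/3}\sum_j\frac{b_j^2}{\omega_j}=Cn^{-2/3}\Big(\sum_jb_j\Big)^2.$$

For the third, take equal weights, so that $\omega_j\bar u\ge n^{-0.02}$. If $L_j\le n^{0.9}$, then $\eta\le2n^{-0.05}$ and $e_j(\omega_j\bar u)$ is negligible by (B.1). Otherwise it is at most $Cn^{-0.88}$ by (B.2). Summing over $j$ completes the proof. ∎

### B.4 Lower Bounds

We work under $\mathrm P_0$ from Assumption 1, where $V=n^{-1/2}\sum_{i=1}^ng(X_i,Y_i)$. A general test is identified with its conditional rejection probability $\phi\in[0,1]$ given the data. Write $\phi(s,v)$ and $V(s,v)$ for the values computed from $(X_{s+1},\dots,X_{s+n})$ and $(Y_{v+1},\dots,Y_{v+n})$.

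Let $L=\lfloor\kappa n^{1/3}\rfloor$, where $\kappa>0$ is a small constant chosen in Lemma B.6. We call $[1,L]$ and $[n,n+L-1]$ the two *ends* of the index range $[1,n+L-1]$. The idea is that stationarity leaves the interaction between the two ends unconstrained. A valid test must either be insensitive to this interaction or be conservative.

**Lemma B.5.** *(i) A valid test has level $\alpha$ for every pair of independent, strictly stationary processes.*

*(ii) Let $P=F_X^{\otimes(n+L-1)}$ and $|h|\le1$. Suppose that integrating $h$ over the coordinates of either end gives zero. Then there is a strictly stationary process whose first $n$ values have the law of $(X_{s+1},\dots,X_{s+n})$, where $X\sim(1+h)P$ and $s$ is independent and uniform on $\{0,\dots,L-1\}$.*

*Proof.* (i) Cut the time axis independently at each gap with probability $\epsilon$. On each piece, use an independent copy of the given process. The result is stationary, and its $\beta$-mixing coefficient at lag $k$ is at most $(1-\epsilon)^k$. The law of $n$ consecutive values changes by at most $n\epsilon$ in total variation. Do this independently for both processes and let $\epsilon\to0$.

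(ii) Under $(1+h)P$, the first $n-1$ coordinates and the last $n-1$ coordinates both have law $F_X^{\otimes(n-1)}$. We may therefore use the standard Markov extension: repeatedly append $L$ values, drawn from the conditional law of the last $L$ coordinates given the preceding $n-1$. The law of the resulting sequence is invariant under a shift by $L$. A uniform shift in $\{0,\dots,L-1\}$ makes it stationary. ∎

Take independent copies of the values at each of the two ends of $X$ and of $Y$. Choosing the original or the copy at each of these four places gives sixteen *versions* of the data, all with the same law. For a function $Z$ of the data, let $\square Z$ be the sum of its sixteen versions, with sign $(-1)^{\text{number of copies used}}$. If $Z$ does not depend on one of the four ends, then $\square Z=0$.

**Lemma B.6.** *Let $Q^*=\sum_{s,v=0}^{L-1}\mathbf 1\{V(s,v)>z\}$. If $\kappa$ is small enough, there is $p_0>0$ such that $\mathrm P(\square Q^*\ge L/8)\ge p_0$ for all large $n$.*

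*Proof.* Put $\eta=\sqrt{L/n}$, so that $r=o(\eta)$. The constants $c,C$ in this proof do not depend on $\kappa$.

*Step 1: decomposition.* On the diagonal $s-v=d$, where $|d|<L$, all $V(s,v)$ in all versions share the central part
$$\Gamma_d=n^{-1/2}\sum_{i-k=d,\ \ L<i,k<n}g(X_i,Y_k).$$
The remainder $\sqrt n\,(V(s,v)-\Gamma_d)$ consists of a *left part*, whose terms have an index at most $L$, and a *right part*, whose terms have an index at least $n$. Along the diagonal, each part is a partial sum of at most $L$ iid centered terms of variance one. Let $R_d$ be the maximum of $|V(s,v)-\Gamma_d|$ over the diagonal and all versions. Doob's inequality gives $\mathrm ER_d\le C\eta$. If $|\Gamma_d-z|>R_d$, the diagonal contributes zero to $\square Q^*$.

Let $\mathcal G$ be generated by all originals and copies with index at most $2L$ or at least $n-L$. The left and right parts are $\mathcal G$-measurable. Only $O(L)$ terms of $\Gamma_d$ involve these variables. The other terms are conditionally centered and orthonormal, also across diagonals, because $g$ is centered in each argument. Thus, given $\mathcal G$ and for $d\ne d'$, the pair $(\Gamma_d,\Gamma_{d'})$ has mean $O(L/\sqrt n)$, covariance matrix $I_2+O(L/n)$, and a dependency graph of degree at most two. Lemma A.1 applies conditionally, with uniform constants.

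*Step 2: one diagonal.* Fix $0\le d\le\epsilon L$, where $\epsilon\le1/4$. On this diagonal, $0\le v\le L-1-d$. The left part has $L-d-v$ terms with both indices in $[1,L]$. The right part has $v+1$ terms with both indices in $[n,n+L-1]$. Each part has $d$ further terms, which do not depend on $v$.

Each part has four versions. The terms with both indices in an end therefore form eight random walks, evaluated at times $L-d-v$ on the left and $v+1$ on the right. Their joint steps are iid and centered, with covariance matrix $I_8$ and a law not depending on $d$. By Donsker's theorem and the full support of Wiener measure, the following hold simultaneously with probability at least some $c_0>0$ not depending on $\epsilon$:

- The two walks using only originals stay below $1.1\sqrt L$, and exceed $0.9\sqrt L$ at all times in $[L/4,3L/4]$.
- The other six walks stay below $0.1\sqrt L$.

By Chebyshev's inequality, the sums of the $d$ further terms are at most $0.05\sqrt L$ in absolute value in all versions, except with probability $C\epsilon$. Fix $\epsilon$ with $C\epsilon\le c_0/2$.

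Let $E_d$ be the event that all these bounds hold and that $z-\Gamma_d\in[1.4\eta,1.6\eta]$. By Step 1 and Lemma A.1(i), $\mathrm P(E_d)\ge c\eta$.

On $E_d$, each version using a copy satisfies $V(s,v)\le\Gamma_d+1.3\eta<z$ along the whole diagonal. The original version satisfies $V(s,v)\ge\Gamma_d+1.7\eta>z$ for $L/3\le v\le L/2$. So this diagonal contributes at least $L/8$ to $\square Q^*$.

*Step 3: the other diagonals.* For $d'\ne d$, Lemma A.1(ii) gives
$$\mathrm P(E_d,\ |\Gamma_{d'}-z|\le R_{d'})\le C\eta\,\mathrm E(R_{d'}+r)\le C\eta^2.$$
The sum over $d'$ is at most $CL\eta^2\le C\kappa^{3/2}\eta$. Let $E_d'$ be the part of $E_d$ on which $|\Gamma_{d'}-z|>R_{d'}$ for all $d'\ne d$. For small $\kappa$, we obtain $\mathrm P(E_d')\ge c\eta/2$.

On $E_d'$ we have $\square Q^*\ge L/8$. The events $E_d'$ are disjoint, since $E_d$ implies $|\Gamma_d-z|\le R_d$. Their total probability is at least $\epsilon Lc\eta/2$, which tends to $c\epsilon\kappa^{3/2}/2>0$. ∎

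**Lemma B.7.** *There is $c>0$ such that, for all large $n$, every valid test $\phi$ satisfies*
$$\mathrm E_0|\phi-\mathbf 1\{V>z\}|\ge cn^{-1/3}\qquad\text{or}\qquad\mathrm E_0\phi\le\alpha-cn^{-2/3}.$$

*Proof.* Suppose that $\mathrm E_0|\phi-\mathbf 1\{V>z\}|\le p_0/(512L)$. We prove the second alternative.

Put $K=\lceil n/L\rceil$. Let $X_1,\dots,X_{n+L-1}$ and $Y_1,\dots,Y_{3KL}$ be independent with laws $F_X$ and $F_Y$. Extend $Y$ periodically with period $3KL$, and define
$$Z=\sum_{s=0}^{L-1}\ \sum_{v=0}^{3KL-1}\phi(s,v),\qquad\text{so that}\quad\mathrm EZ=3KL^2\,\mathrm E_0\phi.$$

*Step 1: a consequence of validity.* Let $\Delta$ subtract from a function its integral over the left end of $X$, and let $\Delta'$ do the same for the right end. These operators are commuting orthogonal projections. Put
$$\widetilde Z=\Delta\Delta'Z,\qquad h=\tfrac14\Delta\Delta'\operatorname{sgn}\widetilde Z.$$
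Fix $Y$. Then $h$ satisfies the conditions of Lemma B.5(ii). Pair the resulting stationary process with an independent, uniformly random shift of the periodic sequence $Y$, which is also stationary. Lemma B.5(i) gives
$$\mathrm E[(1+h)Z\mid Y]\le3KL^2\alpha.$$
Since $\mathrm E[hZ\mid Y]=\frac14\mathrm E[|\widetilde Z|\mid Y]$, averaging over $Y$ yields
$$\mathrm E|\widetilde Z|\le12KL^2(\alpha-\mathrm E_0\phi).\tag{B.5}$$

*Step 2: martingale differences.* For $-1\le k<K$, let $\mathcal F_k$ be generated by $X$ and $Y_1,\dots,Y_{kL+n+L-1}$. For $0\le k<K$, put
$$D_k=\mathrm E[\widetilde Z\mid\mathcal F_k]-\mathrm E[\widetilde Z\mid\mathcal F_{k-1}],\qquad Q_k=\sum_{s=0}^{L-1}\ \sum_{v=kL}^{kL+L-1}\phi(s,v).$$
Define $\square_k$ like $\square$, but with the ends of $Y$ moved to $[kL+1,kL+L]$ and $[kL+n,kL+n+L-1]$. We claim that
$$\square_kD_k=\square_kQ_k.\tag{B.6}$$

First, $\mathrm E[\widetilde Z\mid\mathcal F_{k-1}]$ does not depend on the right end of $Y$. Secondly, $\widetilde Z-Z$ is a sum of terms each missing an end of $X$. Thirdly, since the period is at least $3n$, the cyclic window $[v+1,v+n]$ meets both ends of $Y$ only for $kL\le v<kL+L$. So $Z-Q_k$ is a sum of terms each missing an end of $Y$. A term that misses an end still does so after conditioning on $\mathcal F_k$, because the coordinates are independent. As $Q_k$ is $\mathcal F_k$-measurable, (B.6) follows.

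*Step 3: the differences are large.* Our supposition gives $\mathrm E|\square Q_0-\square Q^*|\le p_0L/32$. By Markov's inequality and Lemma B.6,
$$\mathrm P(|\square Q_0|\ge L/16)\ge p_0/2.$$
Each $\square_kQ_k$ has the law of $\square Q_0$, and the sixteen versions of $D_k$ have a common law. Hence (B.6) implies
$$\mathrm P(|D_k|\ge L/256)\ge p_1:=p_0/32.$$
The number of $k$ with $|D_k|\ge L/256$ is at most $K$ and has mean at least $p_1K$. It is therefore at least $p_1K/2$ with probability at least $p_1/2$. Thus
$$\mathrm P\Big(\big(\textstyle\sum_kD_k^2\big)^{1/2}>cL\sqrt K\Big)\ge p_1/2.$$

The weak-type inequality for the martingale square function (Burkholder, 1973, Theorem 3.1) gives, for every $t>0$,
$$t\,\mathrm P\Big(\big(\textstyle\sum_kD_k^2\big)^{1/2}>t\Big)\le3\,\mathrm E|\widetilde Z|.$$
So $\mathrm E|\widetilde Z|\ge cL\sqrt K$. Finally, (B.5) yields $\alpha-\mathrm E_0\phi\ge c/(L\sqrt K)\ge cn^{-2/3}$. ∎

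### B.5 Proofs of the Main Results

*Proof of Theorem 5.1.* By Lemmas A.1(i) and B.1, the distribution function of $W$ is uniformly within $Cr$ of $\Phi$. On this scale, the oracle's critical value is therefore $z+O(r)$. Any two of $\varphi^\circ$, $\mathbf 1\{W>z\}$ and $\mathbf 1\{V>z\}$ disagree with probability $O(r)=o(n^{-1/3})$. Part (i) now follows from Lemma B.4.

For (ii), apply Lemma B.7 with $g\propto ab$. An exact test has $\mathrm E_0\phi=\alpha$, so the first alternative holds. ∎

*Proof of Theorem 4.1.* Put $\theta=\sqrt n\,\vartheta$ and $\Lambda=\prod_{i=1}^n(1+\vartheta g(X_i,Y_i))$. All estimates below are uniform in $\theta\in\Theta$. We have $\mathrm E_0\Lambda^{10}\le(1+C/n)^n\le C$. Taylor's formula and Hoeffding's inequality for $\sum g^2$ give
$$\log\Lambda=\theta V-\theta^2/2+O(r)\tag{B.7}$$
outside a negligible event. So the distribution function of $\log\Lambda$ is uniformly within $Cr$ of that of $\mathcal N(-\theta^2/2,\theta^2)$.

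Let $\lambda=\exp(\theta z-\theta^2/2)$. The Neyman–Pearson test $\phi^*$ then has critical value $\lambda_n=\lambda+O(r)$, and $\mathrm E_0|\phi^*-\mathbf 1\{V>z\}|=O(r)$.

(i) The power loss $\delta=\Pi_n(\vartheta)-\mathrm E_\vartheta\phi$ of a valid test is a sum of two nonnegative terms:
$$\delta=\mathrm E_0\big[|\phi^*-\phi|\,|\Lambda-\lambda_n|\big]+\lambda_n(\alpha-\mathrm E_0\phi).$$
Under the second alternative of Lemma B.7, the second term is at least $cn^{-2/3}$. Under the first, for every small $t>0$,
$$cn^{-1/3}\le Cr+\mathrm P_0(|\Lambda-\lambda_n|\le t)+\delta/t\le C(t+r)+\delta/t.$$
Taking $t$ to be a small multiple of $n^{-1/3}$ again gives $\delta\ge cn^{-2/3}$.

(ii) The dyadic shift test has $\mathrm E_0\varphi=\alpha$, and $\Pi_n(\vartheta)\le\lambda\alpha+\mathrm E_0(\Lambda-\lambda)_+$. Its power loss is therefore at most
$$\mathrm E_0\big[|\Lambda-\lambda|\ \mathbf 1\{\varphi\ne\mathbf 1\{\Lambda>\lambda\}\}\big].$$
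For each statistic in the theorem, Lemma B.1 and (B.7) give $\log(\Lambda/\lambda)=\theta(W-z)+O(r)$ outside a negligible event. That event contributes negligibly by Hölder's inequality. For a large constant $C'$, split the rest of the expectation into three regions.

- The region $|W-z|\le C'r$ contributes $O(r^2)$.
- If $C'r<|W-z|\le\bar u$, the indicator is that of $\mathcal D$, and $|\Lambda-\lambda|\le C|W-z|$. By the second bound of Lemma B.4, this region contributes $O(n^{-2/3})$.
- If $|W-z|>\bar u$, the indicator is again that of $\mathcal D$. Hölder's inequality and the third bound of Lemma B.4 give a contribution of at most $C(n^{-0.8})^{9/10}=o(n^{-2/3})$. ∎

The oracle $\varphi^\circ$ differs from $\mathbf 1\{W>z\}$ only in the first region. Its loss in the FGM family is thus $O(r^2)=o(n^{-2/3})$, as stated in Section 4.

*Proof of Corollary 4.2.* Let $k=\lceil An^{1/3}\rceil$ for a fixed $A>0$, and put $\eta=\sqrt{k/n}$. We show that for large $n$,
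$$c\eta^2\le\Pi_{n+k}(\vartheta)-\Pi_n(\vartheta)\le C\eta^2,\tag{B.8}$$
with $c,C$ not depending on $A$.

By the Neyman–Pearson lemma, $\Pi_n(\vartheta)=\min_{x>0}\{\alpha x+\mathrm E_0(\Lambda-x)_+\}$, with minimizer $\lambda_n$. Let $\Lambda'$ be the likelihood ratio of the $k$ additional observations. The difference in (B.8) lies between the values at $x=\lambda_{n+k}$ and $x=\lambda_n$ of
$$\mathrm E_0(\Lambda\Lambda'-x)_+-\mathrm E_0(\Lambda-x)_+=\mathrm E_0\big[|\Lambda\Lambda'-x|\ \mathbf 1\{\text{exactly one of }\Lambda,\ \Lambda\Lambda'\text{ exceeds }x\}\big].$$
This identity uses independence and $\mathrm E_0\Lambda'=1$. Both values of $x$ converge to $\lambda$.

On the indicated event, $|\Lambda\Lambda'-x|\le x|\Lambda'-1|$. Given $\Lambda'$, the event has probability at most $C(|\log\Lambda'|+r)$. Both $\Lambda'-1$ and $\log\Lambda'$ have $L^2$-norm at most $C\eta$, which proves the upper bound.

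For the lower bound, the central limit theorem gives $\mathrm P_0(\log\Lambda'\ge\eta)\ge c$. Also, $\mathrm P_0(-\eta/2\le\log(\Lambda/x)\le0)\ge c\eta$. On the intersection of these independent events, $\Lambda\le x$ and $\Lambda\Lambda'-x\ge x\eta/2$. This proves (B.8).

Now apply Theorem 4.1 with $\Theta=[\theta,2\theta]$. For large $A$, part (ii) and (B.8) show that the dyadic shift test on $n+k$ observations has power at least $\Pi_n(\vartheta)$. For small $A$, part (i) and (B.8) show that every valid test on between $n$ and $n+k$ observations has power at most $\Pi_{n+k}(\vartheta)-cn^{-2/3}<\Pi_n(\vartheta)$. ∎
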